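# Improper Learning of Rectifier Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An elementary proof is given of de Mol's theorem that single-layer rectifier networks with one-dimensional input and weights bounded by $L$ are improperly learnable in polynomial time from $O(L^4\log(1/\delta)/\epsilon^2)$ examples. The proof expands one square and applies Markov's inequality once. It quotes no result from learning theory or optimization, and it also applies to networks with several hidden layers. The wavelet predictor in the original statement is treated separately: its kernel lacks a constant term, and the stated guarantee is proved after this term is restored.

## Contents

1. Introduction
2. Improper Learning of Rectifier Networks
3. Learning by Adjusting Slopes
4. The Wavelet Predictor
5. Discussion

## 1 Introduction

Fitting the weights of a neural network is a nonconvex problem. Improper learning avoids this problem by accepting any efficiently computable predictor whose risk is close to that of the best network. Zhang, Lee and Jordan [16] constructed such predictors for certain activation functions given by a power series. The rectifier is not of this kind. For rectifier networks with one hidden layer, one-dimensional input and weights bounded by $L$, the main theorem of de Mol [13, Theorem 4.10] gives excess risk at most $\epsilon$, with probability at least $1-\delta$, from $O(L^4\log(1/\delta)/\epsilon^2)$ examples and in polynomial time.

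The proof in [13] expands every node in Haar wavelets, estimates the coefficients, and reweights them to obtain a bounded kernel. It then invokes the representer theorem, a Rademacher complexity bound, a generalization theorem and a convex solver. We prove the same guarantee without any of these steps. Our learner reads each example once and adjusts the slope of its current function to the left of that example. The analysis follows the squared difference between this slope and the slope of a competing network. The underlying ideas come from online learning and are credited in Section 2.2. Our contribution is to reduce the theorem to this short calculation.

The statement in [13] concerns one particular predictor, the empirical risk minimizer for the wavelet kernel. Read literally it is false, because all functions in the space of that kernel have integral zero. The predictor therefore has to be replaced or repaired. Our main proof replaces it. We also prove the statement for the repaired predictor, so that both readings of the theorem are covered.

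Chapter 2 sets out the problem and reviews earlier work. Chapter 3 contains the proof of the main theorem and its extension to deeper networks. Chapter 4, on which the main proof does not depend, deals with the wavelet predictor. In Chapter 5 we compare our proof with the other available arguments.

## 2 Improper Learning of Rectifier Networks

In this chapter we define the learning problem and record the one property of networks that the main proof uses. We then describe where the ideas of the proof come from.

### 2.1 Definitions

Let $\sigma_r(z)=\max(0,z)$ be the rectifier. As in [13, Section 4.3], the class $\mathcal N_L$ consists of the functions on $[0,1]$ of the form

$$f(x)=\sum_{i=1}^n c_i\,\sigma_r(a_ix-b_i),\qquad |a_i|\le L,\quad 0\le b_i/a_i\le 1,\quad \sum_{i=1}^n|c_i|\le L,$$

with any number of nodes $n$. For $M>0$, let $\mathcal H_M$ be the set of all $M$-Lipschitz functions from $[0,1]$ to $[-M,M]$. Each node $\sigma_r(a_ix-b_i)$ is $L$-Lipschitz and vanishes at a point of $[0,1]$, so it is also bounded by $L$. Hence

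$$\mathcal N_L\subset\mathcal H_{L^2}. \tag{1}$$

The examples $(x_1,y_1),\dots,(x_N,y_N)$ are independent copies of a pair $(x,y)$ with $x\in[0,1]$. The loss $\ell(p,y)$ is convex and $1$-Lipschitz in the prediction $p$. The *risk* of a function $f$ is

$$R(f)=\mathbb E[\ell(f(x),y)].$$

The distribution of $(x,y)$ is arbitrary, subject to $\mathbb E|\ell(0,y)|<\infty$ so that risks are finite. We write $\ell'(p,y)\in[-1,1]$ for the right derivative in $p$. Running time counts arithmetic operations, comparisons and evaluations of $\ell'$.

The normalization of the loss is implicit in [13]. Some normalization is necessary, since scaling $\ell$ scales the excess risk. A convex loss that is $\rho$-Lipschitz on the range of the predictions can be divided by $\rho$ and continued linearly outside that range. This multiplies the sample sizes below by $\rho^2$ and covers, for example, the squared loss with bounded labels.

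### 2.2 Historical overview

The kernel approach of [13] and [16] follows the work of Shalev-Shwartz, Shamir and Sridharan [14] on halfspaces. It rests on Rademacher bounds for balls in a Hilbert space [2, 8].

Online learning of functions of one variable developed separately. Kimber and Long [9] studied classes defined by a norm of the derivative. Cesa-Bianchi, Long and Warmuth [5] analyzed gradient descent in inner product spaces for the squared loss and applied it to such classes. Their work is the closest to ours, and gradient descent on the derivative should be credited to this line of research. Zinkevich [17] gave the telescoping argument for general convex losses. Cesa-Bianchi, Conconi and Gentile [3] obtained risk bounds by averaging online predictors, and Vovk [15] used this to compete with Sobolev classes under the squared loss. For general convex losses, efficient online algorithms that compete with Lipschitz functions have been built by chaining [4, 10].

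Two further ideas are borrowed. Our treatment of predictions that are too large is a scalar variant of the constraint reduction of Cutkosky and Orabona [6, Section 4]. The exponential moment calculation is the one behind the inequalities of Hoeffding [7] and Azuma [1].

## 3 Learning by Adjusting Slopes

We first define the predictor. We then bound its loss on an arbitrary sequence of examples and deduce the main theorem. The last section applies the result to deeper networks.

### 3.1 The predictor

Let $[p]=\max(-M,\min(p,M))$ denote clipping to $[-M,M]$, and put $\eta=M/\sqrt N$. Start with $f_1=0$ and define, for $t=1,\dots,N$,

$$f_{t+1}(x)=f_t(x)-\eta g_t\big(1+\min(x,x_t)\big),\qquad
g_t=\begin{cases}\ell'(f_t(x_t),y_t)&\text{if }|f_t(x_t)|\le M,\\ \operatorname{sign}f_t(x_t)&\text{otherwise.}\end{cases} \tag{2}$$

Step $t$ subtracts $\eta g_t$ from the value at $0$ and from the slope on $(0,x_t)$. It leaves the slope on $(x_t,1)$ unchanged. The predictor is

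$$\bar f_N(x)=\frac1N\sum_{t=1}^N[f_t(x)].$$

Given $g_1,\dots,g_{t-1}$, the values $f_1(x),\dots,f_t(x)$ are the partial sums of a single sum. Computing all the $g_t$ therefore takes $O(N^2)$ operations, and each evaluation of $\bar f_N$ takes $O(N)$.

### 3.2 Proof of the main theorem

**Lemma 3.1.** *Let $f\in\mathcal H_M$ and $Z_t=\ell([f_t(x_t)],y_t)-\ell(f(x_t),y_t)$. For every sequence of examples,*

$$\sum_{t=1}^N Z_t\le 2M\sqrt N.$$

*Proof.* Put $h_t=f_t-f$. We claim that $Z_t\le g_th_t(x_t)$. If $|f_t(x_t)|\le M$, this is the convexity of the loss. If $f_t(x_t)>M$, the Lipschitz property gives $Z_t\le M-f(x_t)\le h_t(x_t)$. The case $f_t(x_t)<-M$ is symmetric.

The function $h_t$ is Lipschitz, so $h_t(x)=h_t(0)+\int_0^xh_t'(u)\,du$. Define

$$D_t=h_t(0)^2+\int_0^1h_t'(u)^2\,du .$$

Step $t$ subtracts $\eta g_t$ from $h_t(0)$ and from $h_t'$ on $(0,x_t)$. Expanding the square gives

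$$D_{t+1}=D_t-2\eta g_th_t(x_t)+\eta^2g_t^2(1+x_t)\le D_t-2\eta Z_t+2\eta^2 .$$

We sum over $t$ and use $D_1\le 2M^2$ and $D_{N+1}\ge0$ to obtain $\sum_tZ_t\le M^2/\eta+N\eta=2M\sqrt N$. □

**Theorem 3.2.** *Let $\epsilon>0$, $0<\delta\le\frac12$ and $N\ge 64M^2\log(1/\delta)/\epsilon^2$. The predictor $\bar f_N$ is computed in time $O(N^2)$, and with probability at least $1-\delta$,*

$$R(\bar f_N)\le\inf_{f\in\mathcal H_M}R(f)+\epsilon .$$

*In particular, for $M=L^2$ and $N=\lceil 64L^4\log(1/\delta)/\epsilon^2\rceil$ the running time is polynomial in $L^2$, $1/\epsilon$ and $\log(1/\delta)$, and with probability at least $1-\delta$,*

$$R(\bar f_N)\le\inf_{f\in\mathcal N_L}R(f)+\epsilon .$$

*Proof.* Fix $f\in\mathcal H_M$. Since $R(\bar f_N)-R(f)\le 2M$ always holds, we may assume $\epsilon\le 2M$. We have $|Z_t|\le2M$. Because $f_t$ depends only on the first $t-1$ examples, the conditional expectation of $Z_t$ given these examples is

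$$r_t:=\mathbb E_{t-1}Z_t=R([f_t])-R(f).$$

Let $\lambda=\epsilon/(16M^2)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb E_{t-1}e^{-\lambda Z_t}\le1-\lambda r_t+4\lambda^2M^2\le e^{-\lambda r_t+4\lambda^2M^2}.$$

By successive conditioning, $S=\sum_t(r_t-Z_t)$ satisfies $\mathbb Ee^{\lambda S}\le e^{4N\lambda^2M^2}$. Convexity of the loss, Lemma 3.1 and $N\ge16M^2/\epsilon^2$ give

$$R(\bar f_N)-R(f)\le\frac1N\sum_{t=1}^Nr_t\le\frac SN+\frac{2M}{\sqrt N}\le\frac SN+\frac\epsilon2 .$$

Hence, by Markov's inequality,

$$\mathbb P\big(R(\bar f_N)>R(f)+\epsilon\big)\le e^{4N\lambda^2M^2-\lambda N\epsilon/2}=e^{-N\epsilon^2/(64M^2)}\le\delta .$$

Now let $f$ run through a sequence whose risks decrease to the infimum. The events on the left increase to the event that the first claimed bound fails, so that event also has probability at most $\delta$. The second bound follows from (1). □

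Theorem 3.2 is the learning guarantee of [13, Theorem 4.10], for the same networks and with the same order of sample size. It requires no bound on the number of nodes or on the labels, and the labels need not be generated by a network.

### 3.3 Extension to several hidden layers

The discussion in [13] asks whether networks with more hidden layers can be handled. For one-dimensional input, Theorem 3.2 already covers them.

**Corollary 3.3.** *Let $L\ge1$. Consider the rectifier networks on $[0,1]$ with $k$ hidden layers in which every hidden or output node has incoming weights of $\ell_1$-norm at most $L$ and an additive constant of absolute value at most $L$. This class is improperly learnable, with accuracy $\epsilon$ and confidence $1-\delta\ge\frac12$, in time $O(N^2)$ from*

$$N=\big\lceil64(k+2)^2L^{2k+2}\log(1/\delta)/\epsilon^2\big\rceil$$

*examples.*

*Proof.* The rectifier is $1$-Lipschitz and vanishes at $0$. By induction on $p$, each node in layer $p$ computes an $L^p$-Lipschitz function bounded by $(p+1)L^p$, where the input is layer $0$. The output is layer $k+1$, so Theorem 3.2 applies with $M=(k+2)L^{k+1}$. □

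For some losses, clipping a prediction to $[-1,1]$ never increases the loss. Examples are the absolute loss with $|y|\le1$ and the hinge loss with $y=\pm1$. In that case the additive constants need no bound at all, since each clipped network lies in $\mathcal H_{L^{k+1}}$.

## 4 The Wavelet Predictor

In this chapter we return to the predictor named in [13]. We show why its kernel needs a constant term, and then prove the guarantee for the repaired kernel with the original radius. Throughout, $M=L^2$.

### 4.1 Repairing the kernel

For $j\ge0$ and $0\le k<2^j$, the Haar wavelet $\psi_{j,k}$ equals $2^{j/2}$ on the left half of $[k2^{-j},(k+1)2^{-j})$, equals $-2^{j/2}$ on the right half, and vanishes elsewhere. We take all dyadic intervals half-open, except that the last interval of each level includes the point $1$. The predictor of [13] minimizes the empirical risk

$$R_N(h)=\frac1N\sum_{i=1}^N\ell(h(x_i),y_i)$$

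over the combinations of the features $2^{-3j/4}\psi_{j,k}$ whose coefficient vector has $\ell_2$-norm at most

$$B=\tfrac12M\sqrt s,\qquad\text{where } s=\sum_{j\ge0}2^{-j/2}=2+\sqrt2 .$$

**Example 4.1.** Let $x$ be uniform on $[0,1]$, let $y=L\sigma_r(Lx)$, and use the absolute loss. The best network has risk zero. Every combination $h$ of the above features has integral zero, so $R(h)\ge|\mathbb E[h(x)-y]|=L^2/2$ for every sample size. □

We therefore add the constant feature, which adds $1$ to the kernel. Let

$$\Psi(x)=\big(1,\,(2^{-3j/4}\psi_{j,k}(x))_{j,k}\big),\qquad \mathcal F_B=\{\langle w,\Psi(\cdot)\rangle:\|w\|_2\le B\}.$$

At each point exactly one wavelet of each level is nonzero. Thus $\|\Psi(x)\|_2=\kappa:=\sqrt{1+s}$, and all functions in $\mathcal F_B$ are bounded by $B\kappa\le2M$.

**Lemma 4.2.** $\mathcal N_L\subset\mathcal F_B$.

*Proof.* Let $f\in\mathcal N_L$. With the constant term included, the partial sums of the Haar series over complete levels are the averages of $f$ on dyadic intervals. They converge to $f$ everywhere, by continuity. So $f=\langle w,\Psi\rangle$, where $w$ has coordinates $\int f$ and $2^{3j/4}\int f\psi_{j,k}$.

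Each node is nonnegative and at most $Lx$ or $L(1-x)$, so $|\int f|\le M/2$. Let $I$ be the left half of the support of $\psi_{j,k}$. By (1),

$$\Big|\int f\psi_{j,k}\Big|=2^{j/2}\Big|\int_I\big(f(u)-f(u+2^{-j-1})\big)\,du\Big|\le\frac M4\,2^{-3j/2}.$$

Summing squares gives $\|w\|_2^2\le M^2/4+M^2s/16\le B^2$. □

### 4.2 Risk and running time

The remaining argument is the standard one for kernel classes [2], with the contraction step proved as in [12]. It quotes only McDiarmid's inequality [11]: if a function $\Delta$ of $N$ independent variables changes by at most $c$ when one variable is changed, then $\Delta\le\mathbb E\Delta+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$. As usual for a general convex loss, solving the minimization in polynomial time means solving it to a prescribed tolerance.

**Theorem 4.3.** *Let $\hat f_N$ minimize $R_N$ over $\mathcal F_B$ up to an error $\tau\ge0$. If $\epsilon>0$, $0<\delta\le\frac12$ and $N\ge100L^4\log(1/\delta)/\epsilon^2$, then with probability at least $1-\delta$,*

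$$R(\hat f_N)\le\inf_{f\in\mathcal N_L}R(f)+\epsilon+\tau .$$

*For $\tau>0$, such a minimizer can be computed in time polynomial in $N$ and $L^2/\tau$.*

*Proof.* Fix $f\in\mathcal N_L$. All suprema below are over $\mathcal F_B$. By Lemma 4.2 we have $R(\hat f_N)-R(f)\le\Delta+\tau$, where

$$\Delta=\sup_h\big(R(h)-R_N(h)\big)-\big(R(f)-R_N(f)\big).$$

Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Write $R(h)$ as the expected empirical risk on an independent second sample, and exchange the $i$-th examples of the two samples when $\xi_i=-1$. This gives

$$\mathbb E\Delta\le\frac2N\,\mathbb E\sup_h\sum_i\xi_i\,\ell(h(x_i),y_i).$$

For fixed $(x,y)$, a uniform sign $\xi$ and any bounded function $A$ on $\mathcal F_B$, the Lipschitz property gives

$$\mathbb E_\xi\sup_h\big(A(h)+\xi\ell(h(x),y)\big)\le\tfrac12\sup_{h,\tilde h}\big(A(h)+A(\tilde h)+|h(x)-\tilde h(x)|\big)=\mathbb E_\xi\sup_h\big(A(h)+\xi h(x)\big).$$

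The equality holds because the symmetry between $h$ and $\tilde h$ allows the absolute value to be dropped. Applying this to one index at a time, we find

$$\mathbb E\Delta\le\frac{2B}N\,\mathbb E\Big\|\sum_i\xi_i\Psi(x_i)\Big\|_2\le\frac{2B\kappa}{\sqrt N}\le\frac{4M}{\sqrt N}.$$

Since $|h-f|\le3M$, changing one example changes $\Delta$ by at most $6M/N$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$\Delta\le\frac M{\sqrt N}\Big(4+3\sqrt{2\log(1/\delta)}\Big)\le10M\sqrt{\frac{\log(1/\delta)}N}\le\epsilon .$$

We pass to the infimum over $f$ as in Theorem 3.2.

For the computation, put $T=\lceil16M^2/\tau^2\rceil$ and take the least $J$ with $2^J\ge T^2$. Deleting the features with $j\ge J$ leaves at most $2T^2$ coordinates. It changes each function in $\mathcal F_B$ by at most $B(s2^{-J/2})^{1/2}\le2M/\sqrt T$.

As a function of the remaining coefficients, $R_N$ is convex with subgradients of norm at most $\kappa$. Starting from $w_1=0$, take $T$ subgradient steps of size $\alpha=B/(\kappa\sqrt T)$, and project onto the ball of radius $B$ after each step. For every $v$ in that ball,

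$$\|w_{t+1}-v\|_2^2\le\|w_t-v\|_2^2-2\alpha\big(R_N(w_t)-R_N(v)\big)+\alpha^2\kappa^2 .$$

Summing over $t$ and using convexity, the average of $w_1,\dots,w_T$ has empirical risk at most $R_N(v)+B\kappa/\sqrt T$. The total error is at most $4M/\sqrt T\le\tau$, and the cost is $O(NT^3)$. □

## 5 Discussion

The complete proof of learnability consists of the inclusion (1), Lemma 3.1 and the proof of Theorem 3.2. The table lists what is needed by the other routes to the same guarantee that we know. The second, third and fourth can be assembled from the cited work, although we have not seen them written out for this theorem.

| Route | Control of the networks | Computation | Risk bound |
|---|---|---|---|
| Wavelet kernel [13] | Haar expansion, coefficient decay, reweighting | Representer theorem, kernel formula, convex solver | Symmetrization, contraction, McDiarmid's inequality |
| Sobolev kernel with [2] | Lipschitz bound, reproducing kernel | Representer theorem, convex solver | Symmetrization, contraction, McDiarmid's inequality |
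| Chaining [4, 10] with [3] | Approximation at every dyadic scale | A tree of online learners | Regret summed over scales, martingale inequality |
| Projected kernel descent [17] with [3] | Lipschitz bound, reproducing kernel | Gradient steps with projection onto a Hilbert ball | Regret bound, martingale inequality |
| Chapter 3 | Lipschitz bound | The recursion (2) | One telescoping sum, one exponential moment |

The main saving is that no estimate has to hold uniformly over a class of functions. Each $f_t$ is tested on an example it has not seen, so one competitor at a time is enough. There is also no optimization problem whose solution needs a separate analysis. The fourth route shares these advantages, and our gain over it is smaller. Our proof is a reduced form of that route, in which the fundamental theorem of calculus replaces the kernel space and clipping a number replaces the projection.

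For the wavelet predictor, Chapter 4 corrects the statement and shortens the analytic part, while the statistical part is the usual argument. Both chapters rely on the input being one-dimensional, and we make no claim about the multidimensional extension proposed in [13, Section 4.4].
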